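\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Limits of Difference-Convexity for the Maximizer\\ in the Optimized Certainty Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nouiehed, Pang and Razaviyayn proved that the largest maximizer in the optimized certainty equivalent preserves difference-of-convex (dc) functions when the utility is piecewise linear and there are finitely many scenarios. We determine how far these hypotheses can be relaxed, among finite concave utilities $u$ with $u(0)=0$, $1\in\partial u(0)$, and slopes on both sides of one. For bounded random dc functions whose convex components have integrable Lipschitz moduli, the maximizer is dc under every distribution if and only if $u'$ is dc and both one-sided second derivatives of $u$ are negative throughout $[0,\infty)$ or throughout $(-\infty,0]$. Under this condition there are decompositions whose Lipschitz moduli do not depend on the number $S$ of scenarios. For every other utility, the worst-case modulus is at least $S/70$ for $S\ge5$. For fixed $S\ge2$ we find the exact smoothness threshold. If $u\in C^{S,1}$ and $u''(0)<0$, the maximizer is dc for almost every probability vector. In contrast, we construct one strictly concave utility with $u''(0)<0$, of class $C^{S,\alpha}$ for all $\alpha<1$, whose maximizer is dc for no positive probability vector.
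\end{abstract}

\section{Introduction}

Much of the usefulness of difference-of-convex (dc) functions comes from the operations that preserve them. Hartman \cite{Hartman} treated composition and localization. Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ} treated continuous selections and implicitly defined maps. In risk analysis, Wozabal \cite{Wozabal} wrote the value-at-risk (VaR) of a finite distribution as a difference of convex functions, and this formula remains the basis of current algorithms \cite{Nguyen}. Minimal decompositions of piecewise linear functions, including the median, are studied in \cite{BGH}.

Nouiehed, Pang and Razaviyayn \cite[Subsection~3.2]{NPR} extended the dc property of VaR to the largest maximizer $m_u$ in the optimized certainty equivalent (OCE) of Ben-Tal and Teboulle \cite{BT}. They showed that $m_u(f(x,\wt\omega))$ is dc in $x$ whenever each $f(\bullet,\omega)$ is dc. Their proof uses linear programming duality, so it needs a piecewise linear utility $u$ and a finite sample space. The present paper asks which of these restrictions belong to the problem itself.

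The closest other results known to us concern convexity. Up to sign conventions, $m_u$ is a shortfall risk measure \cite{FS}, a generalized quantile \cite{BKMR}, and an M-estimator of location \cite{Huber}. The convex members of these families are described in \cite{BKMR,Weber}. We know of no corresponding description for difference-convexity. We obtain two results, under the normalization of Section~\ref{sec:setting}.

\begin{itemize}
\item Theorem~\ref{th:char} characterizes the utilities for which $m_u$ maps every admissible random dc function to a dc function. They are exactly the utilities for which $m_u$, as a function of bounded scenario values, has decompositions with Lipschitz moduli independent of the distribution. For all other utilities the worst-case modulus grows at least linearly in the number of scenarios.

\item Theorem~\ref{th:smooth} concerns a fixed number $S\ge2$ of scenarios and utilities with $u''(0)<0$. The class $C^{S,1}$ guarantees the dc property for almost all probability vectors. Immediately below this class, the property can fail for all positive probability vectors at once.
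\end{itemize}

\subsection{Significance of the results}

Every piecewise linear utility in our class falls on the negative side of the characterization. The finite sample space in \cite{NPR} therefore cannot be dropped, even for portfolios of two assets (Proposition~\ref{pr:portfolio}). On the other hand, the exponential and truncated quadratic utilities fall on the positive side. For them, refining a scenario model does not force larger convex components.

Smoothing the utility is not a general remedy. With two scenarios, a strictly concave $C^\infty$ utility can already give a maximizer that is not directionally differentiable. Even if a null set of probability vectors is discarded, each additional scenario requires one more derivative.

\subsection{Organization of the paper}

Section~\ref{sec:setting} gives the definitions and the condition on the utility. Section~\ref{sec:char} proves the characterization, beginning with sufficiency. Section~\ref{sec:finite} constructs the examples for a fixed number of scenarios and proves that their smoothness is optimal.

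\section{The Optimized Certainty Equivalent and Its Maximizer}\label{sec:setting}

Let $\mathcal U$ be the family of concave functions $u:\R\to\R$ such that $u(0)=0$, $1\in\partial u(0)$, and $u(t)<t$ for some negative $t$ and for some positive $t$. For a bounded random variable $Z$, the OCE is
\[
\mathcal O_u(Z)\triangleq\max_{\eta\in\R}\,[\,\eta+\E u(Z-\eta)\,],
\]
and $m_u(Z)$ is the largest maximizer. The last requirement on $u$ removes two degenerate cases. If $u(t)=t$ for all $t\le0$, there is no largest maximizer. Otherwise, if $u(t)=t$ for all $t\ge0$, then $m_u$ is the essential infimum plus a constant. The utilities in \cite{BT,NPR} are also nondecreasing. We do not need this property, but all the utilities that we construct have it.

The \emph{score} $\psi\triangleq1-u'_+$ is nondecreasing and right-continuous. It takes both signs and satisfies $\psi(0-)\le0\le\psi(0)$. The left derivative of the objective at $\eta$ is $\E\psi(Z-\eta)$, so
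\begin{equation}\label{eq:root}
m_u(Z)\ge\eta\quad\Longleftrightarrow\quad\E\psi(Z-\eta)\ge0.
\end{equation}

\subsection{Random dc functions and sizes of decompositions}

Let $X$ be an open convex subset of $\R^n$, with any norm. A function $f:X\times\Omega\to\R$ is \emph{admissible} if it is bounded and $f=f_1-f_2$, where the $f_i$ are measurable in $\omega$, each $f_i(\bullet,\omega)$ is convex with Lipschitz modulus $L(\omega)$, and $\E L<\infty$.

Let $\Delta_S$ be the set of probability vectors with $S$ positive entries. For $p\in\Delta_S$ and $z\in\R^S$, let $m_{u,p}(z)$ be the value of $m_u$ at the random variable that equals $z_s$ in a scenario of probability $p_s$. Let $K_u(S,R)\in[0,\infty]$ be the infimum of the numbers $K$ with the following property: for every positive probability vector $p$ with at most $S$ entries, $m_{u,p}$ is the difference on $(-R,R)^{\dim p}$ of two convex functions that are $K$-Lipschitz in the maximum norm.

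We use three standard facts from \cite{Hartman}. A locally dc function on an open convex set is dc. Compositions of dc maps with open convex domains are dc. A locally Lipschitz function on an open interval is dc if and only if its derivative has locally bounded variation, after modification on a null set. The notation $C^{k,\alpha}$ always refers to local H\"older continuity of the $k$-th derivative.

\subsection{The condition on the utility}

If $\psi$ is locally Lipschitz, put
\[
\gamma(y)\triangleq\lim_{\delta\downarrow0}\ \operatorname*{ess\,inf}_{|y'-y|<\delta}\psi'(y').
\]
This function is nonnegative and lower semicontinuous. If $\psi$ is dc, then $\gamma(y)$ is the smaller of the two one-sided derivatives of $\psi$ at $y$. Our condition is
\begin{equation}\tag{N}
\psi\mbox{ is dc on }\R,\mbox{ and either }\gamma>0\mbox{ on }[0,\infty)\mbox{ or }\gamma>0\mbox{ on }(-\infty,0].
\end{equation}
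It holds for the scores $1-e^{-y}$ and $\min(y,1)$ of the exponential and truncated quadratic utilities. It also holds for $\tanh y$, which is neither convex nor concave. It fails for all piecewise linear $u\in\mathcal U$, for Huber's score $\max(-1,\min(y,1))$, and for the scores $|y|^{q-1}\operatorname{sign}y$ with $q>1$, $q\ne2$.

\section{Characterization of Difference-Convexity}\label{sec:char}

\subsection{Decompositions that are uniform in the distribution}

The first lemma is a scalar form of the mixing lemma \cite[Lemma~4.8]{VZ}. The second is a quantitative counterpart of the implicit function results in the same work. We include proofs because the constants must be independent of the dimension.

\begin{lemma}\label{lm:mix}
Suppose that $c_i+F_i$ and $c_i-F_i$ are convex on $X$ for $i=1,\dots,I$. If $F$ is continuous and $F(x)\in\{F_1(x),\dots,F_I(x)\}$ for all $x$, then $c$ and $c+F$ are convex, where
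\[
c\triangleq\sum_i c_i+\sum_{i<j}\big(c_i+c_j+|F_i-F_j|\big).
\]
\end{lemma}

\begin{proof}
Every summand of $c$ is convex. Fix $\bar x$, let $\mathcal J=\{j:F_j(\bar x)=F(\bar x)\}$, and choose $i\in\mathcal J$. Near $\bar x$,
\[
c+F\ \ge\ c+F_i-\sum_{j\in\mathcal J}|F_i-F_j|,
\]
with equality at $\bar x$. The right side is convex. Hence, along any segment, the continuous function $c+F$ has a local supporting line at every interior point. Such a function is convex.
\end{proof}

\begin{lemma}\label{lm:implicit}
Let $J$ be a compact interval. Let $G,H:X\times J\to\R$ be convex, $\Lambda$-Lipschitz in $x$, and $M$-Lipschitz in the second variable $\eta$. Let $m:X\to\operatorname{int}J$ be continuous. Suppose that at every point $(x,m(x))$,
\[
G=H\qquad\mbox{and}\qquad\partial_\eta^+H-\partial_\eta^+G\ge\kappa>0.
\]
Then $m$ is a difference of convex $C\Lambda$-Lipschitz functions, where $C$ depends only on $M$ and $\kappa$.
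\end{lemma}

\begin{proof}
Put $\varepsilon=\kappa/8$ and choose a finite $\varepsilon$-net $\mathcal A$ of $[-M,M]$. For $a\in\mathcal A$ and $\eta\in\R$, define
\[
G_a(x,\eta)\triangleq\min_{\xi\in J}\,[\,G(x,\xi)-a\xi+\varepsilon|\eta-\xi|\,],
\]
and define $H_a$ in the same way. These functions are convex, $\Lambda$-Lipschitz in $x$, and $\varepsilon$-Lipschitz in $\eta$. If $\eta\in\operatorname{int}J$ and $|\partial^+_\eta G(x,\eta)-a|\le\varepsilon$, the minimum is attained at $\xi=\eta$. Consequently, for each $x$ there are $a,b\in\mathcal A$ with $b-a\ge6\varepsilon$ such that $\eta=m(x)$ solves
\begin{equation}\label{eq:piece}
(b-a)\eta=G_a(x,\eta)-H_b(x,\eta).
\end{equation}

Fix any pair with $b-a\ge6\varepsilon$. By the contraction principle, (\ref{eq:piece}) has a unique solution $F(x)$ for every $x\in X$, and $F$ is $\Lambda/(2\varepsilon)$-Lipschitz. The functions $g(x)=G_a(x,F(x))$ and $h(x)=H_b(x,F(x))$ are thus $2\Lambda$-Lipschitz. For a fixed convex combination write
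\[
D\phi=\lambda\phi(x)+(1-\lambda)\phi(x')-\phi(\lambda x+(1-\lambda)x').
\]
Convexity and the Lipschitz bound in $\eta$ give $Dg\ge-\varepsilon|DF|$ and $Dh\ge-\varepsilon|DF|$. Therefore
\[
6\varepsilon|DF|\le|Dg-Dh|\le Dg+Dh+2\varepsilon|DF|.
\]
This says that both functions $(g+h)/(4\varepsilon)\pm F$ are convex.

The function $m$ is a continuous selection of at most $|\mathcal A|^2$ such functions $F$. It inherits their Lipschitz modulus, and Lemma~\ref{lm:mix} gives the required decomposition $m=(c+m)-c$.
\end{proof}

\begin{proposition}\label{pr:suff}
Let $u\in\mathcal U$ satisfy (N), and let $f$ be admissible with $|f|\le R$. Then $m_u(f(\bullet,\wt\omega))$ is a difference of convex functions with Lipschitz modulus $C\,\E L$, where $C$ depends only on $u$ and $R$.
\end{proposition}

\begin{proof}
We first find $\kappa>0$ such that, for all random variables $Y$,
\begin{equation}\label{eq:kappa}
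|Y|\le2R\ \mbox{ and }\ \E\psi(Y)=0\quad\Longrightarrow\quad\E\gamma(Y)\ge\kappa.
\end{equation}
Suppose that $\gamma>0$ on $[0,\infty)$; the other case is symmetric. By lower semicontinuity, $\gamma\ge c>0$ on $[-\delta,2R]$ for some $\delta>0$. Hence $\psi\le-c\delta$ on $(-\infty,-\delta]$. Let $B$ bound $|\psi|$ on $[-2R,2R]$, and let $\pi$ be the probability that $Y\ge-\delta$. Then $0\le B\pi-c\delta(1-\pi)$, which gives (\ref{eq:kappa}) with $\kappa=c^2\delta/(B+c\delta)$.

Next write $\psi=\psi_1-\psi_2$ on $[-2R-1,2R+1]$, where the $\psi_i$ are convex, nondecreasing and $M$-Lipschitz on $\R$. We use conjugates, as in \cite[Proposition~6]{NPR}:
\begin{equation}\label{eq:conj}
\psi_i(f-\eta)+Mf_2=\sup_{0\le a\le M}\,[\,af_1+(M-a)f_2-a\eta-\psi_i^*(a)\,].
\end{equation}
After subtracting $f_2(x^0,\omega)$ from both $f_i$, for a fixed $x^0\in X$, these expressions are integrable. Let $G$ and $H$ be their expectations for $i=1$ and $i=2$. They are convex, $M\E L$-Lipschitz in $x$, and $M$-Lipschitz in $\eta$. On $J=[-R-1,R+1]$ their difference is $\E\psi(f(x,\wt\omega)-\eta)$.

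Since $\gamma(0)>0$, the score vanishes only at $0$. Thus all zeros of this nonincreasing function of $\eta$ lie in $[-R,R]$. By (\ref{eq:kappa}) and dominated convergence, its right derivative at any zero is at most $-\kappa$. The zero is therefore unique. It equals $m_u(f(x,\wt\omega))$ by (\ref{eq:root}), and it is continuous in $x$ by uniqueness and compactness. Lemma~\ref{lm:implicit} applies.
\end{proof}

\subsection{Rare scenarios that control the maximizer}

We turn to necessity. The next lemma produces a sequence of increasingly rare events. Each one can drag the maximizer along with it, whatever bounded changes have been made on the rarer ones. Here $\|\cdot\|$ is the supremum norm and $\varepsilon_k\triangleq16^{-k}$.

\begin{lemma}\label{lm:rare}
Let $u\in\mathcal U$. Suppose that either
\begin{itemize}
\item[(i)] $\psi$ is not locally Lipschitz, or
\item[(ii)] $\psi$ is locally Lipschitz and $\gamma(a)=\gamma(b)=0$ for some $a\le0\le b$.
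\end{itemize}
There are $A,r\ge1$, depending only on $u$, with the following property. For every $N\in\{1,2,\dots,\infty\}$ there exist a probability space, partitioned into an event $\Omega_0$ of two scenarios and $N$ events $\Omega_1,\Omega_2,\dots$ of at most three scenarios each, and a random variable $Y$ with $\|Y\|\le A$. Whenever $k\ge1$, $\|Z-Y\|\le r$, and $Z=Y$ on $\Omega_0\cup\dots\cup\Omega_k$, there are $W$ and $\rho\in(0,\varepsilon_k]$ such that $\|W-Z\|\le\varepsilon_k$ and
\begin{equation}\label{eq:three}
m_u(W)\ge0,\qquad m_u(W-2\rho\one_k)<-\rho,\qquad m_u(W+r\one_k)<r/4,
\end{equation}
where $\one_k$ is the indicator of $\Omega_k$.
\end{lemma}

\begin{proof}
Since (\ref{eq:root}) is unaffected by normalization, we work with positive summable weights and give $\Omega_0$ total weight one. In each case we first specify $A$. We then choose $r\ge1$ with $\psi(A+1-r/4)<0$, and let $B$ bound $|\psi|$ on $[-A-r-2,A+r+2]$. We require the total weight outside $\Omega_0$ to be less than $|\psi(A+1-r/4)|/B$. By (\ref{eq:root}), this ensures the third inequality in (\ref{eq:three}). The first two are equivalent to
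\begin{equation}\label{eq:signs}
\E\psi(W)\ge0>\E\psi(W-2\rho\one_k+\rho).
\end{equation}
Call an event \emph{balanced} if the weighted sum of $\psi(Y)$ over it is zero. All the $\Omega_k$ will be balanced.

\smallskip\noindent\emph{Case (i).} Call a point regular if $\psi$ has a finite derivative there. Almost every point is regular. Choose regular points $c^\pm$ with $\psi(c^-)<0<\psi(c^+)$. Choose $A\ge\max(1,|c^-|,|c^+|)$ so that $\psi$ is not Lipschitz on $[-A+1,A-1]$. Let $Y$ take the values $c^\pm$ on $\Omega_0$, with weights that balance this event.

Suppose that $\Omega_0,\dots,\Omega_{k-1}$ are balanced and that $Y$ takes regular values on them. There is $D_k\ge0$ such that the weighted sum of $\psi(Y+\rho)$ over these events is at most $D_k\rho$ for $0<\rho\le1$. Choose a small weight $w_k>0$. There are regular points $y_k^-<y_k^+$ in $[-A,A]$ with
\[
\rho_k\triangleq y_k^+-y_k^-\le\varepsilon_k,\qquad w_k\,[\psi(y_k^+)-\psi(y_k^-)]\ge(D_k+2)\rho_k.
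\]
To find them, take an interval with a sufficiently large difference quotient, bisect it repeatedly without decreasing the quotient, and then enlarge it slightly. Let $\Omega_k$ contain two scenarios of weight $w_k$ with values $y_k^\pm$. If needed, balance it with a third scenario of value $c^+$ or $c^-$. Its total weight is at most a constant, depending only on $u$, times $w_k$. We can therefore choose the subsequent weights so that the total weight after $\Omega_k$ is at most $\rho_k/B$, for every $k$.

Given $Z$, obtain $W$ by raising the scenario with value $y_k^-$ to $y_k^+$, and take $\rho=\rho_k$. The weighted sum of $\psi(W)$ is at least $(D_k+2)\rho-\rho>0$. In the second sum in (\ref{eq:signs}), the earlier events contribute at most $D_k\rho$, the event $\Omega_k$ at most $-(D_k+2)\rho$, and the later events at most $\rho$. That sum is negative.

\smallskip\noindent\emph{Case (ii).} We have $\psi(a)\le0\le\psi(b)$. If exactly one of these values is zero, use the corresponding point for both $a$ and $b$. Now replace $a$ by the largest point with the same score, and $b$ by the smallest point with the same score. These points exist because $\psi$ takes both signs. A point that has moved is an endpoint of an interval of constancy, so $\gamma(a)=\gamma(b)=0$ still holds. Moreover,
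\[
\psi(y)>\psi(a)\ \mbox{ for }y>a,\qquad\psi(y)<\psi(b)\ \mbox{ for }y<b,
\]
and $\pi\psi(a)+(1-\pi)\psi(b)=0$ for some $\pi\in(0,1)$. Put $A=\max(1,|a|,|b|)$. Each $\Omega_k$, $k\ge0$, will consist of two scenarios with values $a,b$ and weights $\pi w_k,(1-\pi)w_k$, where $w_0=1$.

For $k\ge1$, absolute continuity gives $a_k\in(a,a+\varepsilon_k)$ such that $\psi'(a_k)>0$ and
\[
\pi\psi(a_k)+(1-\pi)\psi(b-\varepsilon_k)<0<\pi\psi(a_k)+(1-\pi)\psi(b).
\]
As $\beta$ ranges over $[b-\varepsilon_k,b]$, the numbers $w_k[\pi\psi(a_k)+(1-\pi)\psi(\beta)]$ thus cover an interval $[-2\tau_k,2\tau_k]$ with $\tau_k>0$. Put $d_k=\pi w_k\psi'(a_k)$, and let $M$ be a Lipschitz modulus of $\psi$ on $[-A-r-2,A+r+2]$. Choose the weights inductively so that the total weight after $\Omega_k$ is at most $\min(\tau_k/B,\,d_k/(3M))$.

Given $Z$, let $W=Z$ after $\Omega_k$. On the earlier events replace $a,b$ by points of differentiability within $\varepsilon_k$ of them. Since $\gamma(a)=\gamma(b)=0$, we can arrange that, over these events, the weighted sum of $\psi'(W)$ is at most $d_k/3$ and that of $\psi(W)$ has absolute value at most $\tau_k$. On $\Omega_k$ use the values $a_k$ and $\beta$, choosing $\beta$ so that $\E\psi(W)=0$. The second weighted sum in (\ref{eq:signs}) is then at most
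\[
(d_k/3-d_k+d_k/3)\rho+o(\rho),
\]
which is negative for small $\rho>0$.
\end{proof}

\begin{proposition}\label{pr:rare}
Under the hypotheses of Lemma~\ref{lm:rare}, the following hold.
\begin{itemize}
\item[(a)] There is an admissible $f$ on $(-1,1)$, with countably many scenarios, for which $m_u(f(\bullet,\wt\omega))$ is not dc.
\item[(b)] With $R=A+r+2$, we have $K_u(S,R)\ge S/70$ for all $S\ge5$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Apply the lemma with $N=\infty$ and $Z=Y$, obtaining $W_k$ and $\rho_k$ for each $k$. At the three points
\[
2^{-k},\qquad2^{-k}+2\rho_k,\qquad2^{-k}+4\rho_k,
\]
let $f$ equal $W_k$, $W_k-2\rho_k\one_k$ and $W_k$, respectively. Interpolate linearly, set $f=Y$ for $x\le0$, and extend $f$ as a constant to the right of the largest node.

The link between the triples $k+1$ and $k$ has length at least $2^{-k-2}$. Its slope therefore has absolute value at most $8^{1-k}$. Within the triples, a fixed scenario has slope zero, except in at most one triple, where it has slopes $-1$ and $1$. Hence the slope of $f(\bullet,\omega)$ has total variation at most $4+2\sum_k8^{1-k}<7$, and $f$ is admissible with $L=7$.

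By (\ref{eq:three}), the two chord slopes of $m_u(f(\bullet,\wt\omega))$ within each triple are less than $-1/2$ and greater than $1/2$. All triples lie in $[0,3/4]$. This is impossible for a function whose derivative has bounded variation on that interval.

(b) Apply the lemma with $N=\lfloor(S-2)/3\rfloor\ge S/7$. Suppose that $m_{u,p}=g-h$ on the cube, where $g,h$ are convex and $h$ is $K$-Lipschitz. Let $k,Z,W,\rho$ be as in the lemma, and consider the line $t\mapsto W+t\one_k$. The chord slope of $m_u$ exceeds $1/2$ on $[-2\rho,0]$ and is less than $1/4$ on $[0,r]$. Since $g$ is convex, the chord slope of $h$ on $[0,r]$ exceeds its chord slope on $[-2\rho,0]$ by at least $1/4$. The latter is at least its chord slope on $[-r,0]$. Thus
\[
h(W+r\one_k)+h(W-r\one_k)-2h(W)\ge r/4.
\]
Since $\|W-Z\|\le\varepsilon_k$, one of the two signs gives
\[
h(Z\pm r\one_k)\ge h(Z)+r/8-2K\varepsilon_k.
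\]
Start from $Y$ and make these moves in the order $k=N,N-1,\dots,1$. The hypothesis on $Z$ holds at every step, and the final point is at distance $r$ from $Y$. Therefore $Kr\ge Nr/8-2K/15$. As $r\ge1$, this gives $K\ge N/10\ge S/70$.
\end{proof}

\subsection{Scores that are not dc}

In the remaining case, three scenarios are enough. The proof averages over one of the probabilities in order to recover the score from the maximizer.

\begin{proposition}\label{pr:three}
Let $u\in\mathcal U$. Suppose that $\psi$ is locally Lipschitz but not dc, and that $\gamma(0)>0$. Then there are $p\in\Delta_3$ and $\delta>0$ such that $t\mapsto m_{u,p}(t,0,2\delta)$ fails to be dc on some bounded open interval.
\end{proposition}

\begin{proof}
Choose $\delta,c>0$ with $\psi'\ge c$ almost everywhere on $[-\delta,\delta]$. Choose a compact interval $J$ on which $\psi'$ does not have bounded essential variation. For $\mu>0$, the function
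\[
\chi_\mu(y)=\psi(y)+\mu\psi(y+2\delta),\qquad|y|\le\delta,
\]
is increasing and bi-Lipschitz. Fix a small $\mu_0>0$. The ranges of $\chi_\mu$ on $(-\delta,\delta)$, for $\mu\in[\mu_0,2\mu_0]$, then contain a common open interval $V$ around zero. Choose $\lambda>0$ with $-\lambda\psi(J)\subset V$, and define
\[
\theta_\mu(y)=\chi_\mu^{-1}(-\lambda\psi(y)),\qquad y\in J.
\]
This function is Lipschitz and nonincreasing in $y$, and it is jointly continuous in $(\mu,y)$. Let $p$ be proportional to $(\lambda,1,\mu)$ and write $m_\mu(t)=m_{u,p}(t,0,2\delta)$. By (\ref{eq:root}),
\[
m_\mu\big(y-\theta_\mu(y)\big)=-\theta_\mu(y).
\]
Thus the increasing bi-Lipschitz map $y\mapsto y-\theta_\mu(y)$ has inverse $t\mapsto t-m_\mu(t)$.

Suppose that every $m_\mu$ is dc on bounded open intervals. Inversion of an increasing bi-Lipschitz map preserves bounded variation of the derivative, so each $\theta_\mu'$ has bounded variation on $J$. This variation is lower semicontinuous in $\mu$. By the Baire category theorem, it is uniformly bounded for $\mu$ in some subinterval of $[\mu_0,2\mu_0]$. Take a smooth probability density supported in that subinterval, and let $F$ be its distribution function. For $v\in V$,
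\[
\Xi(v)\triangleq\int\chi_\mu^{-1}(v)\,dF(\mu)
=-\delta+\int_{-\delta}^{\delta}F\left(\frac{v-\psi(y)}{\psi(y+2\delta)}\right)dy.
\]
The denominator is at least $c\delta$, so $\Xi$ is smooth. Its derivative is positive because the $\chi_\mu$ are uniformly Lipschitz. Finally,
\[
\Xi(-\lambda\psi(y))=\int\theta_\mu(y)\,dF(\mu)
\]
has a derivative of bounded variation on $J$. Composing with $\Xi^{-1}$ shows that $\psi$ does too, a contradiction.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{th:char}
For $u\in\mathcal U$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The function $m_u(f(\bullet,\wt\omega))$ is dc for every probability space and every admissible $f$.
\item[(b)] For every $R>0$, we have $\sup_SK_u(S,R)<\infty$.
\item[(c)] Condition (N) holds.
\end{itemize}
If (N) fails, then (a) fails with one decision variable and at most countably many scenarios, and there is $R$ such that $K_u(S,R)\ge S/70$ for all $S\ge5$.
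\end{theorem}

\begin{proof}
Under (N), Proposition~\ref{pr:suff} gives (a). Applied to $f(z,\omega^s)=z_s$ with the maximum norm, it also gives (b).

Suppose that (N) fails. If either hypothesis of Lemma~\ref{lm:rare} holds, apply Proposition~\ref{pr:rare}. Otherwise $\psi$ is locally Lipschitz and $\gamma$ is positive on one of the two closed half-lines. Then $\gamma(0)>0$, and $\psi$ cannot be dc. Proposition~\ref{pr:three} gives a counterexample to (a) and shows that $K_u(3,R)=\infty$ for large $R$.
\end{proof}

The next result applies to every piecewise linear $u\in\mathcal U$, including the utility that yields VaR. It shows that for these utilities an affine $f$ already gives a counterexample.

\begin{proposition}\label{pr:portfolio}
If $u\in\mathcal U$ and $\psi$ is not locally Lipschitz, there are bounded random variables $Z_0,Z_1$ such that $t\mapsto m_u((1-t)Z_0+tZ_1)$ is not dc on $\R$.
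\end{proposition}

\begin{proof}
The function $\Psi(\eta)=\int_0^1\psi(y-\eta)\,dy$ is locally Lipschitz. Choose $A>0$ with $\Psi(-A)>0>\Psi(A)$, and choose a point $y_0$ having no neighborhood on which $\psi$ is Lipschitz. Let $Y$ be bounded, with an atom at $y_0-q$ for every rational $q\in[-3A,3A]$. By monotonicity of $\psi$, the function $\chi(s)=\E\psi(Y+s)$ is Lipschitz on no open subinterval of $[-3A,3A]$.

With weights $1$ and $\lambda$, let the portfolio return be a uniform variable on $[0,1]$ or $Y+t$, respectively. Denote its maximizer by $m(t)$ and put $s(t)=t-m(t)$. For small $\lambda>0$ we have $|m(t)|\le A$ when $|t|\le2A$. Hence $s$ maps $[-2A,2A]$ into $[-3A,3A]$, and $s(2A)>s(-2A)$. If $m$ were dc, then $s'$ would be bounded below by a positive constant on some subinterval. By (\ref{eq:root}),
\[
\lambda\chi(s(t)-)\le-\Psi(m(t))\le\lambda\chi(s(t)).
\]
On that subinterval the middle term is a Lipschitz function of $s(t)$. The monotone function $\lambda\chi$ agrees with it at all points of continuity, and hence throughout an open interval. This is a contradiction.
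\end{proof}

\noindent{\bf Remark.} These obstructions concern the maximizer and not the optimal value. Let $u\in\mathcal U$ be nondecreasing, let $f$ be admissible with $|f|\le R$, and let $M$ be a Lipschitz modulus of $u$ on $[-2R,2R]$. The argument in (\ref{eq:conj}) shows that
\[
M\E f_1-\mathcal O_u(f)=\min_{|\eta|\le R}\E[\,Mf_1-u(f-\eta)-\eta\,]
\]
is convex, with $f_1$ normalized as there. Thus $\mathcal O_u(f)$ is dc whether or not (N) holds.

\section{A Study of a Fixed Number of Scenarios}\label{sec:finite}

Fix $S\ge2$. If $\psi\in C^{1,1}$, the implicit function theorem shows that $m_{u,p}\in C^{1,1}$ unless there is $y\in\R^S$ with
\begin{equation}\label{eq:critical}
\psi'(y_1)=\dots=\psi'(y_S)=0,\qquad\sum_{s=1}^Sp_s\psi(y_s)=0.
\end{equation}
This connects the problem with Sard's theorem and Whitney's counterexample \cite{Whitney}. The use of sums of Cantor sets of critical values appears in \cite{Grinberg}, and the relation between smoothness and the gaps of such sets is studied in \cite{BN}. We need two further properties. One score must make (\ref{eq:critical}) solvable for every $p$. The solution must also destroy the dc property, which (\ref{eq:critical}) alone need not do: for $\psi(y)=y^3$ and two equally likely scenarios, the maximizer is the arithmetic mean.

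\subsection{A set of critical values for all probability vectors}

For $k\ge4$ define
\[
b_k=\frac{k(k+1)}2,\qquad\delta_k=2^{-Sb_k},\qquad\sigma_k^\pm=(2\pm\sin\log k)\,k^{3/2}.
\]
Differentiation in $k$ gives
\begin{equation}\label{eq:sigma}
\tfrac12\sqrt k\le\sigma_{k+1}^\pm-\sigma_k^\pm\le6\sqrt{k+1}.
\end{equation}
Introduce the digit sets and their compact sets of tails,
\begin{align*}
\mathcal D_k&=\{\,j2^{ik}+e:\ i,j,e\in\mathbb Z,\ 0\le i<S,\ |j|\le k2^k,\ |e|\le1\,\},\\
T_k&=\Big\{\sum_{l>k}d_l\delta_l:\ d_l\in\mathcal D_l\Big\}.
\end{align*}
We have $|\mathcal D_k|\le9Sk2^k$. Since $|d_l|\delta_l\le(l+1)\delta_{l-1}$, we also have $T_k\subset[-2k\delta_k,2k\delta_k]$. The intervals $I_j=[1-j/2,\,3/2-j/2]$, $j\ge4$, cover $(-\infty,-1/2]$. Put
\[
\mathcal C=\big(\tfrac12+T_4\big)\ \cup\ \bigcup_{j\ge4}\big((\delta_j\mathbb Z\cap I_j)+T_j\big).
\]
The union is locally finite. Hence $\mathcal C$ is closed, and it lies in $(-\infty,-1/4)\cup(1/4,3/4)$.

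\begin{lemma}\label{lm:digits}
Let $p\in\Delta_S$ have smallest entry $p_S$. There are $v_1,\dots,v_S\in\mathcal C$ with $v_1,\dots,v_{S-1}>0>v_S$ and $\sum_sp_sv_s=0$, such that $v_s\pm\delta_k\in\mathcal C$ for all $s$ and all sufficiently large $k$.
\end{lemma}

\begin{proof}
The number $(1-1/p_S)/2$ lies in some $I_j$, and then $j\ge1/p_S+1$. Start with $v_s=1/2$ for $s<S$, and with $v_S$ a nearest point of $\delta_j\mathbb Z\cap I_j$ to this number. The residual $|\sum_sp_sv_s|$ is at most $\delta_j$.

At stage $k>j$, suppose that the residual is at most $\delta_{k-1}=2^{Sk}\delta_k$. For $s=1,\dots,S$ in turn, add to $v_s$ an integer multiple of $2^{(S-s)k}\delta_k$ that minimizes the residual. The residual becomes at most $2^{(S-s)k}\delta_k$. The multiplier has absolute value at most $2^k/p_s+1/2\le k2^k$, so the digit used belongs to $\mathcal D_k$. After stage $k$ the residual is at most $\delta_k$.

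The limits belong to $\mathcal C$ and have zero residual. Every digit was chosen with $e=0$, so any one of them can be changed by $\pm1$.
\end{proof}

\begin{lemma}\label{lm:score}
There is an increasing bijection $\psi:\R\to(-\infty,1)$, of class $C^{S-1,\alpha}$ for every $\alpha<1$, with $\psi(0)=0<\psi'(0)$ and the following property. For fixed $v\in\mathcal C$ and for $v'\in\mathcal C$ with $|v'-v|=\delta_k$,
\begin{equation}\label{eq:length}
\log_2|\psi^{-1}(v')-\psi^{-1}(v)|=-b_k-\sigma_k^\pm+O(k\log k)\qquad(k\to\infty),
\end{equation}
where the superscript is the sign of $v$.
\end{lemma}

\begin{proof}
Put $\tau_l=4l\delta_l$. In any fixed bounded region, $\mathcal C\subset\delta_k\mathbb Z+T_k$ for all large $k$. Let $J$ be a closed interval of length $\delta_k$ in that region. For $l>k$, the set $\mathcal C\cap J$ is covered by
\begin{equation}\label{eq:count}
n_{k,l}\triangleq(4k+2)\prod_{k<i\le l}|\mathcal D_i|\le2^{\,b_l-b_k+O(l\log l)}
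\end{equation}
intervals of length $\tau_l$. Since $S\ge2$, it follows that $\mathcal C$ has measure zero.

A \emph{gap} is a bounded component $G$ of $\R\setminus\mathcal C$. It has generation $l\ge5$ if $\tau_l<|G|\le\tau_{l-1}$. Assign it the new length
\[
\ell(G)=2^{-b_l-\sigma_l^\pm},
\]
with the superscript given by the sign of its points. As exceptions, set $\ell(G)=1$ for gaps longer than $\tau_4$ and for one selected gap in each $I_j$. A bounded region meets only finitely many exceptional gaps, so $J$ contains none when $k$ is large.

Every gap contained in $J$ then has generation $l>k$. There are at most $n_{k,l}$ gaps of generation $l$ in $J$, because their left endpoints belong to $\mathcal C$ and are more than $\tau_l$ apart. By (\ref{eq:sigma}) and (\ref{eq:count}),
\begin{equation}\label{eq:upper}
\sum_{G\subset J}\ell(G)\le2^{-b_k}\sum_{l>k}2^{-\sigma_l^\pm+O(l\log l)}\le2^{-b_k-\sigma_k^\pm+O(k\log k)}.
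\end{equation}
Suppose in addition that both endpoints of $J$ belong to $\mathcal C$. We have $n_{k,k+1}=O(k^22^k)$ and $\tau_{k+1}=O(k4^{-k})\delta_k$. Thus $(2n_{k,k+1}+1)\tau_{k+1}<\delta_k$ for large $k$, and $J$ must contain a gap of generation $k+1$. Hence
\begin{equation}\label{eq:lower}
\sum_{G\subset J}\ell(G)\ge2^{-b_{k+1}-\sigma_{k+1}^\pm}=2^{-b_k-\sigma_k^\pm-O(k)}.
\end{equation}

By (\ref{eq:upper}), the new lengths are locally summable. Lay out intervals $(a_G,a_G+\ell(G))$ in the order of the gaps, so that the distance between any two is the sum of the lengths of those between them. They fill a half-line $(-\infty,\bar y)$ up to a null set; the selected exceptional gaps ensure that it is unbounded. Let $\theta$ be a $C^\infty$ probability density that is positive exactly on $(0,1)$. Define
\[
\psi'(y)=\theta_\infty(y)+\sum_G\frac{|G|}{\ell(G)}\,\theta\Big(\frac{y-a_G}{\ell(G)}\Big),\qquad\psi(\bar y)=\max\mathcal C,
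\]
where $\theta_\infty\ge0$ is smooth, is positive exactly on $(\bar y,\infty)$, and has integral $1-\max\mathcal C$. Then $\psi$ is strictly increasing. Since $\mathcal C$ is null, $\psi$ maps each new interval onto its gap. Thus (\ref{eq:upper}) and (\ref{eq:lower}) give (\ref{eq:length}). As $0$ lies in a gap, a translation in $y$ gives $\psi(0)=0<\psi'(0)$.

It remains to check smoothness. For $0<\nu<S$, a nonexceptional gap of generation $l$ satisfies
\[
|G|\,\ell(G)^{-\nu}\le2^{-(S-\nu)b_l+O(l^{3/2})}\longrightarrow0.
\]
The summands of $\psi'$ are nonzero on disjoint intervals. Hence the series of their derivatives of each order up to $S-2$ converges locally uniformly. Taking $\nu=S-1+\alpha$ gives, on bounded regions, a common $\alpha$-H\"older bound for their derivatives of order $S-2$. These derivatives vanish at the endpoints of their intervals, so their sum is also locally $\alpha$-H\"older. Therefore $\psi\in C^{S-1,\alpha}$.
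\end{proof}

\subsection{The smoothness threshold}

We use the following endpoint form of Sard's theorem, due to Bates \cite{Bates}: for $S\ge2$, the critical values of a real-valued $C^{S-1,1}$ function on an open subset of $\R^S$ have Lebesgue measure zero.

\begin{theorem}\label{th:smooth}
Let $S\ge2$.
\begin{itemize}
\item[(a)] If $u\in\mathcal U\cap C^{S,1}$ and $u''(0)<0$, then $m_{u,p}$ is dc on $\R^S$ for almost every $p\in\Delta_S$. For these $p$, the function $m_u(f(\bullet,\wt\omega))$ is dc on an open convex set whenever each $f(\bullet,\omega^s)$ is.
\item[(b)] There is a strictly increasing, strictly concave $u\in\mathcal U$, with $u''(0)<0$ and $u\in C^{S,\alpha}$ for all $\alpha<1$, such that for every $p\in\Delta_S$ the function $m_{u,p}$ lacks a one-sided derivative at some point in some coordinate direction. In particular, it is not dc.
\item[(c)] For each prescribed $p\in\Delta_S$, the same failure occurs for some strictly increasing, strictly concave $u\in\mathcal U\cap C^\infty$ with $u''(0)<0$.
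\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\mathcal N$ be the set of $p\in(0,\infty)^S$ for which (\ref{eq:critical}) is solvable. It is a $\sigma$-compact cone. Since $\psi'(0)>0$, the score vanishes only at $0$, and any solution has $y_S\ne0$. Fix $p_1,\dots,p_{S-1}$. A solution of (\ref{eq:critical}) is a critical point, with value $p_S$, of the $C^{S-1,1}$ function
\[
y\longmapsto-\frac{\sum_{s<S}p_s\psi(y_s)}{\psi(y_S)},\qquad y_S\ne0.
\]
By the theorems of Bates and Fubini, $\mathcal N$ is null. Since it is a cone, its intersection with $\Delta_S$ is null in $\Delta_S$. For $p\notin\mathcal N$, the function $m_{u,p}$ is of class $C^{1,1}$. It is therefore locally dc, and hence dc. The last assertion follows by composition.

(b) Take $\psi$ from Lemma~\ref{lm:score} and let $u(t)=t-\int_0^t\psi$. This utility has the stated shape and smoothness. Given $p$, relabel the scenarios so that $p_S$ is smallest. Take $v_s$ from Lemma~\ref{lm:digits} and put $y_s=\psi^{-1}(v_s)$. Then $m_{u,p}(y)=0$.

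For large $k$, let $\xi_k=\psi^{-1}(v_S+\delta_k)-y_S$, and let $\eta_k>0$ be the solution of
\begin{equation}\label{eq:eta}
\sum_{s<S}p_s\,[\,v_s-\psi(y_s-\eta_k)\,]=p_S\delta_k.
\end{equation}
Put $t_k=\xi_k+\eta_k$, and let $e^S$ be the last coordinate vector. By (\ref{eq:root}),
\[
m_{u,p}(y+t_ke^S)=\eta_k.
\]
The weighted average of the brackets in (\ref{eq:eta}) is $p_S\delta_k/(1-p_S)$. For large $k$ it lies in $[\delta_{k+1},\delta_k]$. Consequently,
\[
\min_{s<S}\,[\,y_s-\psi^{-1}(v_s-\delta_{k+1})\,]\ \le\ \eta_k\ \le\ \max_{s<S}\,[\,y_s-\psi^{-1}(v_s-\delta_k)\,].
\]
By (\ref{eq:sigma}) and (\ref{eq:length}),
\[
\log_2\eta_k=-b_k-\sigma_k^++O(k\log k),\qquad\log_2\xi_k=-b_k-\sigma_k^-+O(k\log k).
\]
Thus $t_k\to0$ and
\[
\log_2(\eta_k/\xi_k)=-2k^{3/2}\sin\log k+O(k\log k).
\]
The sequence $\sin\log k$ has both $1$ and $-1$ as limit points. Hence the difference quotients $\eta_k/t_k$ have both $0$ and $1$ as limit points. The directional derivative does not exist, whereas every dc function on $\R^S$ has directional derivatives.

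(c) Again let $p_S$ be smallest. Put $v_s=1/2$ for $s<S$ and $v_S=(1-1/p_S)/2$. Repeat the construction of the score with the closed set
\[
\{v_S,\tfrac12\}\cup\{v_S+\delta_k,\ \tfrac12-\delta_k:\ k\ge4\}.
\]
Give the gap between the points with indices $k$ and $k+1$ the length $2^{-\sigma_k^\pm}$, according to its sign, and give the central gap length one. On both outer half-lines, continue $\psi'$ by smooth positive functions that are flat at the finite endpoints, keeping $\psi<1$. Now $|G|\ell(G)^{-\nu}\to0$ for every $\nu$, so $\psi\in C^\infty$. By (\ref{eq:sigma}), the estimates for $\xi_k$ and $\eta_k$ in part (b) hold with the terms $b_k$ deleted. The same conclusion follows.
\end{proof}

\noindent{\bf Remarks.} Parts (b) and (c) show that neither the smoothness class nor the exceptional null set in part (a) can be dispensed with. For $S\ge3$, the utility in part (b) belongs to $C^{S-1,1}$. Its maximizer is thus dc for almost every positive probability vector on $S-1$ scenarios, and for none on $S$ scenarios. We have not characterized the utilities for which $m_{u,p}$ is dc for every finite $p$ when no uniform bound is required. Within $\mathcal U$, that class contains the piecewise linear utilities of \cite{NPR} and the utilities satisfying (N). By part (c), it does not contain all strictly concave $C^\infty$ utilities.

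\begin{thebibliography}{99}

\bibitem{Bates} S.M.~Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.} 117 (1993) 279--283.

\bibitem{BN} S.M.~Bates and A.~Norton. On sets of critical values in the real line. \emph{Duke Math. J.} 83 (1996) 399--413.

\bibitem{BKMR} F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54 (2014) 41--48.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance} 17 (2007) 449--476.

\bibitem{BGH} M.-C.~Brandenburg, M.~Grillo and C.~Hertrich. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907.

\bibitem{FS} H.~F\"ollmer and A.~Schied. Convex measures of risk and trading constraints. \emph{Finance Stoch.} 6 (2002) 429--447.

\bibitem{Grinberg} E.L.~Grinberg. On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly} 92 (1985) 733--734.

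\bibitem{Hartman} P.~Hartman. On functions representable as a difference of convex functions. \emph{Pacific J. Math.} 9 (1959) 707--713.

\bibitem{Huber} P.J.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35 (1964) 73--101.

\bibitem{Nguyen} T.T.V.~Nguyen. Multi-period value-at-risk constrained portfolio optimization via DC programming. arXiv:2608.13748.

\bibitem{NPR} M.~Nouiehed, J.-S.~Pang and M.~Razaviyayn. On the pervasiveness of difference-convexity in optimization and statistics. \emph{Math. Program.} 174 (2019) 195--222. arXiv:1704.03535.

\bibitem{VZ} L.~Vesel\'y and L.~Zaj\'{\i}\v{c}ek. Delta-convex mappings between Banach spaces and applications. \emph{Dissertationes Math.} 289 (1989).

\bibitem{Weber} S.~Weber. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Math. Finance} 16 (2006) 419--441.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1 (1935) 514--517.

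\bibitem{Wozabal} D.~Wozabal. Value-at-risk optimization using the difference of convex algorithm. \emph{OR Spectrum} 34 (2012) 861--883.

\end{thebibliography}

\end{document}
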